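# How Many Shifts Does Accelerated Compressed Gradient Descent Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods with compressed communication, beginning with ADIANA (Li et al., 2020), let each of $n$ devices subtract its own shift vector from its gradient before compressing it. We ask what is achievable when only $m\le n$ shifts can be used per round, as when the devices keep no state and the server must broadcast the shifts. For convex local functions, condition number $\kappa$ and compression parameter $\omega\ge1$, we prove that the optimal number of rounds is
$$\Theta\Big(\Big(\sqrt\kappa+\frac{\omega n}{m}+\omega\sqrt{\frac\kappa m}\Big)\log\frac1\epsilon\Big).$$
The known $\sqrt n$ speedup of ADIANA is therefore the square root of the number of shifts. On ill-conditioned problems, order $\omega^2$ shifts are necessary and sufficient to match uncompressed accelerated gradient descent. If only the average of the local functions is convex, the last term becomes $\omega\sqrt{n\kappa}/m^{3/4}$, with upper and lower bounds matching up to one logarithm. In particular, ADIANA's rate is unattainable without local convexity, even when $m=n$. Our lower bounds allow arbitrary randomized computation at the server.

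## 1 Introduction

In federated learning, a server trains a model on data held by many devices, and the upload from these devices is usually the scarce resource. The underlying problem is
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
where only device $i$ can evaluate $\nabla f_i$. Throughout, each $f_i$ is $L$-smooth (its gradient is $L$-Lipschitz), $f$ is $\mu$-strongly convex with minimizer $x^*$, and $\kappa=L/\mu$.

### 1.1 Methods with one shift per device

Compression error is proportional to the size of the compressed vector, and $\nabla f_i(x^*)$ need not vanish. DIANA (Mishchenko et al., 2019) therefore compresses $\nabla f_i(x)-h_i$, where $h_i$ is a learned *shift*.

Li et al. (2020) added acceleration. On a single device, their method ACGD takes $O((1+\omega)\sqrt\kappa\log\frac1\epsilon)$ rounds. For $n$ devices they proposed ADIANA, which uses $n$ shifts. He et al. (2023) sharpened its rate to $\widetilde O(\sqrt\kappa+\omega+\omega\sqrt{\kappa/n})$ and proved this optimal among linear-span methods. The factor $1/\sqrt n$ is usually credited to the averaging of independent compression errors.

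### 1.2 Methods with fewer shifts

A device without persistent memory must download its shift, so $n$ distinct shifts turn one broadcast into $n$ transmissions. Ortega et al. (2024) use one common shift, with a non-accelerated guarantee that assumes bounded gradient dissimilarity. MARINA (Gorbunov et al., 2021) compresses gradient differences without shifts, but occasionally sends uncompressed gradients. Zhao et al. (2021) update the shifts of sampled devices only. To our knowledge, the dependence of the optimal rate on the number of shifts has not been studied.

### 1.3 Convexity of the local functions

Theorem 4 of Li et al. (2020) assumes that $f$ is strongly convex and the $f_i$ are smooth. Its proof also uses convexity of each $f_i$, through inequality (3) below with $\mathcal L=L$.

The distinction matters for finite sums, where dropping individual convexity changes the best known rate from $\sqrt{n\kappa}$ to $n^{3/4}\sqrt\kappa$ (Allen-Zhu, 2018). Zhou and Gu (2019) matched the latter for span methods under average smoothness. We therefore treat both classes.

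## 2 Contributions

We answer the following question.

*How does the optimal number of rounds depend on the number of shifts used in a round?*

**Table 1.** Rounds divided by $\log\frac1\epsilon$, up to absolute constants, for $\omega\ge1$, $1\le m\le n$ and small $\epsilon$.

| | convex $f_i$ | general $f_i$ |
|---|---|---|
| ADIANA, $m=n$ (He et al., 2023) | $\sqrt\kappa+\omega+\omega\sqrt{\kappa/n}$ | not covered |
| Upper bound (this paper) | $\sqrt\kappa+\frac{\omega n}m+\omega\sqrt{\kappa/m}$ | $\big(\sqrt\kappa+\frac{\omega n}m+\frac{\omega\sqrt{n\kappa}}{m^{3/4}}\big)\log(n\kappa)$ |
| Lower bound (this paper) | $\sqrt\kappa+\frac{\omega n}m+\omega\sqrt{\kappa/m}$ | $\sqrt\kappa+\frac{\omega n}m+\frac{\omega\sqrt{n\kappa}}{m^{3/4}}$ |

### 2.1 Convex local functions

We give a method, ADIANA-$m$, that is optimal for every $m$. Its devices are stateless, all their messages are compressed, and their data may be arbitrarily heterogeneous.

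For $\kappa\ge n^2$, the result interpolates between the two methods of Li et al. (2020). With $n$ shifts we recover the optimal rate of ADIANA. With one shift, the optimal rate is the single-device rate $\omega\sqrt\kappa$ of ACGD, although $n$ independent messages still arrive in every round.

Compression costs only a constant factor in rounds exactly when
$$m\gtrsim\max\{\omega^2,\ \omega n/\sqrt\kappa\}.$$

### 2.2 General local functions

With all $n$ shifts, the complexity is $\widetilde\Theta(\sqrt\kappa+\omega+\omega n^{-1/4}\sqrt\kappa)$. For $\omega=n\le\kappa$, this is $n^{3/4}\sqrt\kappa$, whereas the ADIANA bound is $\sqrt{n\kappa}$. So convexity of the $f_i$ cannot be removed from that bound.

A factor $n^{-1/4}$ also appears in the upper bound of Bylinkin and Beznosikov (2025) under Hessian similarity. Our contributions for this class are the lower bound and the dependence on $m$.

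### 2.3 Scope

Like the guarantees for ADIANA, our bounds are worst-case over the dimension and over compression operators. Special operators can need fewer shifts. With random sparsification, for example, the server can subtract any shift after the fact. We do not cover devices that bypass the operator or encode their gradients nonlinearly before applying it. For general $f_i$, a gap of $\log(n\kappa)$ remains.

## 3 Compression Operators and Shifts

**Definition 1 (Compression operator).** A random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is an *$\omega$-compression operator* if $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$ for every $x$.

Device $i$ has such an operator $\mathcal C_i$, and all calls use independent randomness. We assume $\omega\ge1$.

**Definition 2 ($m$-shift method).** In round $t$, the server chooses a point $x^t$, scalars $c_{i,s}$, and shifts $h_1,\dots,h_n$ that span a space of dimension at most $m$. Device $i$ replies with
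$$\mathcal C_i\Big(\sum_{s\le t}c_{i,s}\nabla f_i(x^s)-h_i\Big).\tag{2}$$
The server's choices and its output $\hat x$ are arbitrary measurable, randomized functions of earlier replies. The scalars and shifts may change in every round.

We start at the origin and call $\hat x$ an *$\epsilon$-solution* if $\|\hat x-x^*\|^2\le\epsilon\Delta$, where
$$\Delta:=\|x^*\|^2+\frac1{nL^2}\sum_{i=1}^n\|\nabla f_i(0)\|^2 .$$
The *complexity* of a class is the least number of rounds in which an $m$-shift method finds an $\epsilon$-solution with probability at least $1/2$. This must hold in every dimension, for all functions in the class and all $\omega$-compression operators. The method knows $L$, $\mu$ and $\omega$.

### 3.1 Examples

**Example 1 (Private shifts).** DIANA and ADIANA are $n$-shift methods. One iteration of ADIANA takes two rounds.

**Example 2 (Broadcast shifts).** The server broadcasts $m$ vectors, and each device subtracts its own linear combination of them. A shift common to all devices is a case of $m=1$.

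## 4 Accelerated CGD with $m$ Shifts

### 4.1 The ADIANA-$m$ algorithm

The server stores estimates $h_i^k$ of $\nabla f_i(w^k)$ at an anchor point $w^k$, and sends out $m$ of them per iteration.

The momentum scheme follows Katyusha (Allen-Zhu, 2017), in the loopless form of Kovalev et al. (2020) that ADIANA also uses. Compressed gradient differences come from MARINA. The new ingredient is the division of labor between Lines 3 and 7. Unshifted messages carry all $n$ estimates to each new anchor. Shifted messages only remove the error of that transport, whose variance is smaller than the squared gradient change by a factor $m/n$.

**Algorithm 1 (ADIANA-$m$).** Input: $w^0$, $\{h_i^0\}$ and parameters $\gamma,\theta_1,\theta_2,p$. Set $z^0=y^0=w^0$ and $B=\lceil1/p\rceil$. For $k=0,1,2,\dots$:

1. Set $x^k=\theta_1z^k+\theta_2w^k+(1-\theta_1-\theta_2)y^k$.
2. *One round, no shifts.* Every device sends $u_i=\mathcal C_i(\nabla f_i(x^k)-\nabla f_i(w^k))$.
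3. *One round, $m$ shifts.* A uniformly random set of $m$ devices sends $v_i=\mathcal C_i(\nabla f_i(w^k)-h_i^k)$. Put $v_i=0$ for the others.
4. Set $g^k=\frac1n\sum_i(u_i+h_i^k)+\frac1m\sum_iv_i$.
5. Set $z^{k+1}=\dfrac{z^k+\gamma\mu x^k-\gamma g^k}{1+\gamma\mu}$ and $y^{k+1}=x^k+\theta_1(z^{k+1}-z^k)$.
6. Set $w^{k+1}=w^k$ and $h_i^{k+1}=h_i^k+v_i/(1+\omega)$.
7. *With probability $p$: $B$ rounds, no shifts.* Reset $w^{k+1}=y^k$, and add to every $h_i^{k+1}$ the mean of $B$ independent messages $\mathcal C_i(\nabla f_i(y^k)-\nabla f_i(w^k))$.

An iteration takes $2+pB\le4$ rounds in expectation.

### 4.2 Convergence theory

Let $D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. We use the inequality
$$\frac1n\sum_i\|\nabla f_i(u)-\nabla f_i(x)\|^2\le2\mathcal L\,D(u,x).\tag{3}$$
By smoothness and strong convexity, it always holds with $\mathcal L=L^2/\mu$. For convex $f_i$, it holds with $\mathcal L=L$ (Nesterov, 2004, Theorem 2.1.5). Define
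$$\mathcal H^k=\frac1n\sum_i\|h_i^k-\nabla f_i(w^k)\|^2,\qquad\Phi^k=\|w^k-x^*\|^2+\frac{\mathcal H^k}{L^2}.$$

**Theorem 1.** *Suppose (3) holds with $\mathcal L\le L^2/\mu$. Put*
$$p=\frac m{n(1+\omega)},\qquad\nu=\frac{\omega\mathcal L}n,\qquad K=\sqrt\kappa+\frac1p+\sqrt{\frac\nu{p\mu}},$$
$$\gamma=\frac1{\mu K},\qquad\theta_1=\frac1{30K},\qquad\theta_2=10\nu\gamma\theta_1 .$$
*Then $\mathbb E\Phi^k\le360\,n\kappa^3\big(1-\frac1{60K}\big)^k\Phi^0$. In particular, for convex $f_i$, starting from $w^0=h_i^0=0$, we obtain $\mathbb E\|w^k-x^*\|^2\le\epsilon\Delta$ in an expected number of rounds*
$$O\Big(\Big(\sqrt\kappa+\frac{\omega n}m+\omega\sqrt{\frac\kappa m}\Big)\log\frac{2n\kappa}\epsilon\Big).$$

For general $f_i$, we run Algorithm 1 inside an accelerated proximal point loop, as in Catalyst (Lin et al., 2015).

**Theorem 2.** *For general $f_i$, an $m$-shift method achieves $\mathbb E\|\hat x-x^*\|^2\le\epsilon\Delta$ in an expected number of rounds*
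$$O\Big(\Big(\sqrt\kappa+\frac{\omega n}m+\frac{\omega\sqrt{n\kappa}}{m^{3/4}}\Big)\log(2n\kappa)\log\frac{2\kappa}\epsilon\Big).$$

Markov's inequality, applied to the error and to the number of rounds, gives the upper bounds in Table 1.

### 4.3 Proof sketch

Write $\mathcal Z^k=\|z^k-x^*\|^2$, $\mathcal Y^k=f(y^k)-f(x^*)$, $\mathcal W^k=f(w^k)-f(x^*)$ and $\mathcal D^k=D(w^k,x^k)+D(y^k,x^k)$. Let $\mathbb E_k$ denote expectation over iteration $k$. The first lemma is the usual one-step estimate for this kind of momentum.

**Lemma 1.** *If $L\gamma\theta_1\le\frac12$ and $\theta_1+2\theta_2\le1$, then*
$$\mathbb E_k\Big[\mathcal Y^{k+1}+\frac{\theta_1(1+\gamma\mu)}{2\gamma}\mathcal Z^{k+1}\Big]\le(1-\theta_1-\theta_2)\mathcal Y^k+\theta_2\mathcal W^k+\frac{\theta_1}{2\gamma}\mathcal Z^k-\theta_2\mathcal D^k+\gamma\theta_1\mathbb E_k\|g^k-\nabla f(x^k)\|^2 .$$

The second lemma contains the gain from Line 7, which is the factor $p^2$.

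**Lemma 2.** *With $p$ and $\nu$ as in Theorem 1,*
$$\mathbb E_k\|g^k-\nabla f(x^k)\|^2\le2\nu\mathcal D^k+\frac{\mathcal H^k}{np},\qquad\mathbb E_k\mathcal H^{k+1}\le(1-p)\mathcal H^k+4np^2\nu\,\mathcal D^k .$$

Together, the lemmas show that a weighted sum of $\mathcal Y,\mathcal W,\mathcal Z,\mathcal H$ contracts. Full proofs are in the appendix.

## 5 Lower Bounds

### 5.1 The hard instances

Let $J=\lfloor n/2\rfloor$, $\tau=\sqrt{m/n}$ and $\delta\in(0,1]$. Let $N$ be large, and let $\mathcal N$ be the centered Gaussian law with covariance $I_N/N$.

The variable $x$ consists of blocks $a_i\in\mathbb R^N$ and $b_i$, for $i\le J$. Device $i\le J$ holds a hidden matrix $M_i$ with $N$ rows. The function of device $J+i$ is disclosed to the server. If $n$ is odd, $f_n=0$. All random draws below are independent.

**Instance I.** Here $b_i\in\mathbb R$, $M_i\sim\mathcal N$ is a single column, and
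$$f_i=\tau\langle M_i,a_i\rangle+b_i,\qquad f_{J+i}=\tfrac12\|x\|^2-b_i .$$

**Instance II.** Let $N'=\lfloor(1+\delta)N\rfloor$ and $b_i\in\mathbb R^{N'}$. Draw $v_i$ and the $N'$ rows of a matrix $G_i$ from $\mathcal N$. Put $y_i=G_iv_i$, $M_i=G_i^\top$, and
$$f_i=\tfrac12\|b_i+\tau G_ia_i\|^2,\qquad f_{J+i}=\tfrac12\|b_i+\tau y_i\|^2 .$$

**Instance III.** All the $a_i$ are one common block $a$, and $b=(b_1,\dots,b_J)$ with $b_i\in\mathbb R^N$. Let $v,\xi_0\sim\mathcal N$, and let $Z_i$ be GOE matrices with off-diagonal variance $1/N$. Put
$$\lambda=\frac{\delta^2}{1+\delta},\qquad y=\sqrt\lambda\,v+\xi_0,\qquad M_i=Z_i+\frac{vv^\top}{\sqrt J},$$
$$f_i=-\tfrac\tau2a^\top M_ia-\langle b_i,a\rangle,\qquad f_{J+i}=\langle b_i,a\rangle+\tfrac12\|b\|^2+\tfrac\tau{\sqrt J}\Big(\tfrac{2+\lambda}2\|a\|^2-\sqrt\lambda\langle y,a\rangle\Big).$$

All three instances have the following property.

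> **(★)** For $i\le J$, a linear combination of gradients of $f_i$ has some vector $u$ in block $b_i$, has $\tau M_iu$ plus a known vector in block $a_i$, and vanishes elsewhere.

In Instances I and III, the server knows $u$. In Instance II, $u$ is determined by one product with $G_i$.

Device $i\le J$ uses the operator
$$\mathcal C_i(x)=x+\sqrt\omega\,\lfloor\|x\|\rfloor_2\,\xi .\tag{4}$$
Here $\xi\sim\mathcal N$ is placed in block $a_i$, and $\lfloor\cdot\rfloor_2$ rounds down to an integer power of two, with $\lfloor0\rfloor_2=0$. This is an $\omega$-compression operator. The other devices use the identity.

### 5.2 Complexity theory

**Theorem 3.** *Let $n\ge2$, $1\le m\le n$, $\omega\ge1$, $\kappa\ge21$ and $\epsilon\le(n\kappa)^{-16}$. For an absolute constant $c>0$, the complexity of $m$-shift methods is at least*
$$c\Big(\sqrt\kappa+\frac{\omega n}m+\omega\sqrt{\frac\kappa m}\Big)\log\frac1\epsilon\qquad\text{for convex }f_i,$$
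$$c\Big(\sqrt\kappa+\frac{\omega n}m+\frac{\omega\sqrt{n\kappa}}{m^{3/4}}\Big)\log\frac1\epsilon\qquad\text{for general }f_i .$$
*Both bounds hold already for quadratic functions.*

The term $\sqrt\kappa\log\frac1\epsilon$ is known for randomized methods on quadratics (Dereziński et al., 2026; Shamir, 2026). It also follows from our lemmas, so we include its proof.

### 5.3 Proof sketch

In (★), the vector $u$ inflates the compression noise, which then drowns the informative part $\tau M_iu$. A shift can cancel $u$. However, the vectors $u$ of different devices are orthogonal, so $m$ shifts cancel only $O(m)$ of them.

Below, $N\to\infty$ while all other parameters, and a bound on the number of queries, stay fixed. We write $o(1)$ for quantities that tend to zero in probability, uniformly over strategies. "Whp" means with probability tending to one.

**Lemma 3.** *Whp, every $f_i$ is $7$-smooth, $\Delta\le3n$ with $L=7$, and $f$ is $\mu$-strongly convex, where*
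$$\mu=\frac13\ \ \text{(I)},\qquad\mu=\frac{m\delta^2}{27n^2}\ \ \text{(II)},\qquad\mu=\frac{\sqrt m\,\delta^2}{6n}\ \ \text{(III)}.$$
*In Instances I and II, every $f_i$ is convex.*

We first analyze an idealized game. A *probe* $(i,u,\sigma)$, with $u\neq0$ and $\sigma>0$, returns $M_iu+\sigma\xi$ for a fresh $\xi\sim\mathcal N$. We keep matrices $\Gamma_i$, initially the identity, and a probe updates
$$\Gamma_i\leftarrow\Gamma_i-\frac{\Gamma_iuu^\top\Gamma_i}{u^\top\Gamma_iu+\sigma^2}.\tag{5}$$
This is the covariance update for a Gaussian vector whose inner product with $u$ is observed with noise variance $\sigma^2$.

The *cost* of the probe is $s=u^\top\Gamma_iu/\sigma^2$, computed before the update. Let $Q$ be the total cost of all probes, divided by $J$. A strategy knows the disclosed functions and probes adaptively. In Instance II, it may also multiply vectors by $G_i$ at no cost.

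**Lemma 4.** *In each instance, the strategy can be given side information such that the following hold.*

*(a) Whp, its output satisfies*
$$\|\hat x-x^*\|^2\ge\frac{\tau^2}{2J^2}e^{-Q}\ \ \text{(I)},\qquad\|\hat x-x^*\|^2\ge\frac\delta3e^{-\delta Q}\ \ \text{(II)},\qquad\|\hat a-a^*\|^2\ge\frac{\delta^2}{10^5}e^{-32\delta Q}\ \ \text{(III)}.$$
*In Instance III, this remains true if $\sigma=0$ is allowed and every cost is capped at $1$.*

*(b) Once $i$ and $u$ have been chosen, $M_iu$ equals a known vector plus a vector $X$. Given the history, $X$ is spherically symmetric in a known subspace of dimension $N-O(1)$, and*
$$1-o(1)\le\frac{\|X\|^2}{u^\top\Gamma_iu}\le3+o(1).$$
*The strategy may choose $\sigma$ after seeing the known vector.*

The last lemma connects the game to compression.

**Lemma 5.** *For an $m$-shift method that runs for $T$ rounds with the operators (4), the bounds of Lemma 4(a) hold whp with $Q=64mT/(\omega J)$.*

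Gaussian matrices were used for query lower bounds by Simchowitz et al. (2018) and Braverman et al. (2020). The recursions behind Lemma 4 are noisy, asynchronous relatives of the state evolution of approximate message passing (Bayati and Montanari, 2011; Celentano et al., 2020). We derive them directly.

# Appendix

## A Missing Proofs

### A.1 Proof of Theorem 1

We have $L\gamma\theta_1=\kappa/(30K^2)\le\frac12$ and $\theta_2=\nu/(3\mu K^2)\le p/3$, so Lemma 1 applies. Define
$$\Psi^k=\mathcal Y^k+\frac{\theta_2+\theta_1/2}p\,\mathcal W^k+\frac{\theta_1(1+\gamma\mu)}{2\gamma}\,\mathcal Z^k+\frac{2\gamma\theta_1}{np^2}\,\mathcal H^k .$$
Bound $\mathbb E_k\Psi^{k+1}$ using Lemmas 1 and 2 and the identity $\mathbb E_k\mathcal W^{k+1}=(1-p)\mathcal W^k+p\mathcal Y^k$. The coefficient of $\mathcal D^k$ is $-\theta_2+2\nu\gamma\theta_1+8\nu\gamma\theta_1=0$. The four terms of $\Psi^k$ are multiplied, in order, by
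$$1-\frac{\theta_1}2,\qquad1-\frac p{1+20\nu\gamma},\qquad\frac1{1+\gamma\mu},\qquad1-\frac p2 .$$
Since $(1+20\nu\gamma)/p\le21K$, each factor is at most $1-1/(60K)$.

It remains to compare $\Psi$ with $\Phi$. From $p\nu\le\mathcal L\le\mu\kappa^2$ we get $1\le Kp\le3\kappa$. The coefficients of $\mathcal W^k$, $\mathcal Z^k$ and $\mathcal H^k$ in $\Psi^k$ therefore lie in
$$\Big[\frac1{180\kappa},\frac12\Big],\qquad\Big[\frac\mu{60},\frac\mu{30}\Big],\qquad\Big[\frac\mu{135nL^2},\frac1{15\mu}\Big],$$
respectively. Hence $\Psi^0\le\kappa L\Phi^0$ and $\Psi^k\ge\mu\Phi^k/(360n\kappa)$, which proves the first claim.

For the second claim, note that $\Phi^0=\Delta$ and that $\nu/(p\mu)=\omega(1+\omega)\kappa/m$ when $\mathcal L=L$. ∎

**Proof of Lemma 1.** Drop the index $k$ and mark the next iterates by $+$. Put $\varepsilon=g-\nabla f(x)$. Each device is sampled in Line 3 with probability $m/n$, so $\mathbb E_k\varepsilon=0$.

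Let $\theta_3=1-\theta_1-\theta_2\ge\theta_2$, and let $\ell(u)=f(u)-D(u,x)$ be the linearization of $f$ at $x$. Since $y^+=\theta_1z^++\theta_2w+\theta_3y$, smoothness and $L\theta_1\le1/(2\gamma)$ give
$$f(y^+)\le\theta_1\Big(\ell(z^+)+\frac{\|z^+-z\|^2}{4\gamma}\Big)+\theta_2f(w)+\theta_3f(y)-\theta_2\mathcal D.\tag{6}$$
The point $z^+$ minimizes $\langle g,\cdot\rangle+\frac\mu2\|\cdot-x\|^2+\frac1{2\gamma}\|\cdot-z\|^2$. Comparing with $x^*$,
$$\langle g,z^+-x^*\rangle+\frac{\|z^+-z\|^2}{2\gamma}\le\frac\mu2\|x^*-x\|^2+\frac{\mathcal Z-(1+\gamma\mu)\mathcal Z^+}{2\gamma}.$$
By Young's inequality,
$$\ell(z^+)\le\ell(x^*)+\langle g,z^+-x^*\rangle-\langle\varepsilon,z-x^*\rangle+\gamma\|\varepsilon\|^2+\frac{\|z^+-z\|^2}{4\gamma}.$$
Insert both bounds into (6), use $\ell(x^*)+\frac\mu2\|x^*-x\|^2\le f(x^*)$, and take expectations. ∎

**Proof of Lemma 2.** Lines 2 and 3 are independent given the past. By (3), the variance of $\frac1n\sum u_i$ is at most $2\nu D(w^k,x^k)$. The variance of $\frac1m\sum v_i$ is at most $\omega\mathcal H^k/m$ from compression plus $\mathcal H^k/m$ from sampling without replacement. Since $(1+\omega)/m=1/(np)$, the first bound follows.

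For any vector $e$, we have $\mathbb E\|e-\mathcal C_i(e)/(1+\omega)\|^2\le(1-\frac1{1+\omega})\|e\|^2$. So Line 6 multiplies $\mathcal H$ by at most $1-p$ in expectation.

When Line 7 is executed, it adds an independent centered error to each $h_i-\nabla f_i(w)$. The average variance of these errors is at most
$$\frac\omega{Bn}\sum_i\|\nabla f_i(y^k)-\nabla f_i(w^k)\|^2\le4p\omega\mathcal L\,\mathcal D^k=4np\nu\,\mathcal D^k .$$
Line 7 is executed with probability $p$, which gives the second bound. ∎

### A.2 Proof of Theorem 2

Let $\Lambda=\max\{\mu,L\sqrt m/n\}\le L$. Define
$$F(c)=\min_x\Big\{f(x)+\frac\Lambda2\|x-c\|^2\Big\},$$
and let $P(c)$ be the minimizer. The function $F$ is $\Lambda$-smooth and $\mu/2$-strongly convex, with minimizer $x^*$. The map $P(c)=c-\nabla F(c)/\Lambda$ is nonexpansive.

With $\vartheta=\sqrt{\mu/(2\Lambda)}$, a step of Nesterov's method on $F$ is
$$c=\frac{y+\vartheta z}{1+\vartheta},\qquad y^+=P(c),\qquad z^+=y+\frac{y^+-y}\vartheta .$$
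It multiplies
$$V=\frac1\Lambda\Big(F(y)-F(x^*)+\frac\mu4\|z-x^*\|^2\Big)$$
by at most $1-\vartheta$. This is Lemma 1 of Li et al. (2020) without compression.

Since $\sqrt{F-F(x^*)}$ is $\sqrt{\Lambda/2}$-Lipschitz, using a point $w$ in place of $P(c)$ changes the next value of $\sqrt V$ by at most $\|w-P(c)\|$. Moreover,
$$\|y-P(c)\|\le\|y-x^*\|+\|c-x^*\|\le3\sqrt V/\vartheta .$$

We compute $w$ by running Algorithm 1 on the functions $f_i+\frac\Lambda2\|\cdot-c\|^2$, with $(2L,\Lambda,4L^2/\Lambda)$ in place of $(L,\mu,\mathcal L)$. This is still an $m$-shift method: the quadratic term contributes one common shift in Lines 2 and 7, and is absorbed into the $m$ shifts of Line 3.

Initially $y=z=h_i=0$. Each run starts at $w^0=y$, which after the first run is the final anchor of the previous one. It inherits the estimates $h_i$, increased by $\Lambda(c_{\rm old}-c)$, so $\mathcal H$ is unchanged between runs.

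Let $U=\sqrt{\mathbb EV}+\sqrt{\mathbb E\mathcal H}/(2L)$. At the start of a run, $\sqrt{\mathbb E\Phi^0}\le3U/\vartheta$. Since $L/\Lambda\le n/\sqrt m$, Theorem 1 multiplies $\sqrt{\mathbb E\Phi}$ by at most $\vartheta^2/24$ within
$$O\Big(\Big(\sqrt{L/\Lambda}+\frac{\omega n}m\Big)\log(2n\kappa)\Big)$$
expected rounds. Both $\sqrt{\mathbb E\|w-P(c)\|^2}$ and the new value of $\sqrt{\mathbb E\mathcal H}/(2L)$ are then at most $\vartheta U/8$. Hence
$$U^+\le(1-\vartheta/2)U+\vartheta U/4=(1-\vartheta/4)U .$$
Initially $U\le2\sqrt\Delta$, and always $\mathbb E\|y-x^*\|^2\le4\kappa U^2$. So $O(\sqrt{\Lambda/\mu}\,\log(2\kappa/\epsilon))$ runs suffice. Multiplying the two counts proves the theorem. ∎

### A.3 Proof of Theorem 3

Suppose a method succeeds in $T$ rounds with probability at least $1/2$ on every problem in the class. Run it on one of our instances with $7/\mu\le\kappa$ and $1/\kappa\le\delta^2\le1$. For large $N$, its success and the conclusions of Lemmas 3 and 5 occur together with positive probability. Thus
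$$3n\epsilon\ge10^{-5}n^{-3}\kappa^{-1}e^{-32\delta Q}.$$
As $n\kappa\ge42$, this implies
$$e^{32\delta Q}\ge(n\kappa)^{-8}\epsilon^{-1}\ge\epsilon^{-1/2}.\tag{7}$$
Since $J\ge n/3$, we have $Q\le192mT/(\omega n)$, and therefore
$$T=\Omega\Big(\frac{\omega n}{m\delta}\log\frac1\epsilon\Big).$$
We apply this three times.

- Instance I with $\delta=1$ gives the term $\omega n/m$.
- Instance II with $\delta^2=189n^2/(m\kappa)$ gives the term $\omega\sqrt{\kappa/m}$.
- Instance III with $\delta^2=42n/(\sqrt m\,\kappa)$ gives the term $\omega\sqrt{n\kappa}/m^{3/4}$.

If one of the last two values of $\delta$ exceeds $1$, the corresponding term is $O(\omega n/m)$ and is already covered.

For the term $\sqrt\kappa$, give every device the function $\varphi$ in (8) below, with $J=1$ and $\delta^2=21/\kappa$, and use no compression. By Section A.4, $\varphi$ is whp $7$-smooth and $\delta^2/3$-strongly convex, with $\Delta\le3n$. Each round is simulated by one probe with $\sigma=0$. So Lemma 4(a) gives (7) with $Q\le T$, and $T=\Omega(\sqrt\kappa\log\frac1\epsilon)$.

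Taking the largest of the bounds that apply to each class proves the theorem. ∎

### A.4 Proof of Lemma 3

We use three standard limits in probability (Bai and Silverstein, 2010).

- The extreme singular values of $G_i$ tend to $\sqrt{1+\delta}\pm1$.
- A GOE matrix $Z$, normalized as above, has $\|Z\|\to2$.
- The spectral measure of $Z$ tends to the semicircle law. Hence $\frac1N\operatorname{tr}(cI-Z)^{-1}\to(c-\sqrt{c^2-4})/2<1$ for $c>2$.

**Instance I.** The Hessian of $f$ is $(J/n)I$, and the minimizer is $a_i^*=-\tau M_i/J$, $b_i^*=0$.

**Instance II.** The minimizer is $a_i^*=v_i$, $b_i^*=-\tau y_i$. Whp the singular values of $G_i$ lie in $[\delta/3,\sqrt6]$, and then
$$\|b_i+\tau G_ia_i\|^2+\|b_i\|^2\ge\frac{\|b_i\|^2+\tau^2\|G_ia_i\|^2}3\ge\frac{\tau^2\delta^2}{27}\big(\|a_i\|^2+\|b_i\|^2\big).$$

**Instance III.** Let $Z=J^{-1/2}\sum Z_i$, which is again GOE. Then $nf=\tau\sqrt J\,\varphi(a)+\frac J2\|b\|^2$, where
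$$\varphi(a)=\tfrac12a^\top\big((2+\lambda)I-Z-vv^\top\big)a-\sqrt\lambda\langle y,a\rangle.\tag{8}$$
For each $c>2$, whp $v^\top(cI-Z)^{-1}v<1$, and so $Z+vv^\top\prec cI$. Since $\lambda\ge\delta^2/2$, the function $\varphi$ is whp $\delta^2/3$-strongly convex. The stated value of $\mu$ follows from $\tau\sqrt J\ge\sqrt{m/3}$.

We also need the position of $a^*$ relative to $v$. Let $R=((2+\lambda)I-Z)^{-1}$. Since $2+\lambda=(1+\delta)+(1+\delta)^{-1}$, the semicircle law gives
$$\tfrac1N\operatorname{tr}R\to\frac1{1+\delta},\qquad\tfrac1N\operatorname{tr}R^2\to\frac1{\delta(2+\delta)}.$$
With $t=\langle v,a^*\rangle$, the optimality condition reads $a^*=R\big((\lambda+t)v+\sqrt\lambda\,\xi_0\big)$. The vectors $v$ and $\xi_0$ are independent of $R$. Taking the inner product with $v$ therefore gives $t\to\delta/(1+\delta)$ and $\lambda+t\to\delta$. It follows that
$$\|a^*\|^2\to\frac{\delta^2+\lambda}{\delta(2+\delta)}=\frac\delta{1+\delta},\qquad\|a^*-v\|^2\to\frac1{1+\delta}.\tag{9}$$

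The bounds on smoothness and on $\Delta$ now follow from the definitions. In Instance II we use $\|y_i\|^2\to1+\delta$, and in Instance III we use $\|M_i\|\le3+o(1)$. ∎

### A.5 Proof of Lemma 4

For a probe, write $\varsigma^2=u^\top\Gamma_iu$ and define its *weight* $q=\varsigma^2/(\varsigma^2+\sigma^2)\le\min\{s,1\}$. Let $P_V$ and $P_V^\perp$ be the orthogonal projections onto a subspace $V$ and its complement.

Each query is determined by the past and by independent randomness. Conditioning on the answers one at a time therefore gives the same posterior as treating the realized queries as fixed in advance. We use this in all three cases.

#### Instance I

No side information is needed. The posterior of $M_i$ is Gaussian with covariance $\Gamma_iI_N/N$, where $\Gamma_i$ is a scalar. This gives (b).

A probe of cost $s$ divides $\Gamma_i$ by $1+s$. Some index $i$ receives total cost at most $Q$, so it has $\Gamma_i\ge e^{-Q}$. Any estimate of this $M_i$ has squared error at least $(1-o(1))\Gamma_i$. Since $a_i^*=-\tau M_i/J$, part (a) follows.

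#### Instance II

Fix $i$, regard the other indices as independent randomness, and drop the subscript.

*Side information.* Let $V\subset\mathbb R^N$ be the span of all vectors multiplied by $G$ and all answers to probes. Whenever $V$ grows, reveal $GP_V$ and $P_Vv$. Define
$$e=P_V^\perp v,\qquad\rho=\|e\|^2,\qquad r=y-GP_Vv=Ge,\qquad\beta=\frac{r^\top\Gamma^{-1}r}\rho .$$
The vector $r$ is known and is almost surely nonzero.

*The posterior.* For fixed $v$, the vector $y$, the products with a basis of $V$, and the answers to probes are nondegenerate linear Gaussian observations of $G$. We may factor their joint density with $y$ last. The earlier factors do not involve $v$.

Given those earlier observations, the columns of $G$ along an orthonormal basis of $V^\perp$ are independent Gaussians with covariance $\Gamma/N$. They are centered, because all answers lie in $V$. So the last factor is the centered Gaussian density with covariance $\rho\Gamma/N$, evaluated at $r$. Multiplying by the prior, the posterior density of $e$ on $V^\perp$ is proportional to
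$$\rho^{-N'/2}\exp\Big(-\frac N2(\rho+\beta)\Big).\tag{10}$$
In particular, $e$ is spherically symmetric.

*A conservation law.* Put $\delta'=(N'-N+\dim V)/N=\delta+o(1)$. By (10), the variable $\log\rho$ has posterior density proportional to $e^{-\phi}$, where $\phi=\frac N2(\delta'\log\rho+\rho+\beta)$. The derivatives of $\phi$ with respect to $\log\rho$ are
$$\phi'=\frac N2(\delta'+\rho-\beta),\qquad\phi''=\frac N2(\rho+\beta).$$
The density decays doubly exponentially at both ends, so integration by parts gives $\mathbb E\phi'=0$ and $\mathbb E(\phi')^2=\mathbb E\phi''$. Averaging over the history and using $\mathbb E\rho\le1$,
$$\mathbb E(\beta-\rho-\delta')^2=\frac2N\,\mathbb E(2\rho+\delta')=O(1/N).$$
Thus, after every query,
$$\beta=\rho+\delta+o(1)\le2+o(1).\tag{11}$$

*One probe.* Given the history and $e$,
$$X:=P_V^\perp G^\top u=\frac{\langle u,r\rangle}\rho\,e+\varsigma\zeta,$$
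where $\zeta$ is centered Gaussian with variance $1/N$ in each direction of $V^\perp\cap e^\perp$. By Cauchy–Schwarz, $\langle u,r\rangle^2/\rho\le\varsigma^2\beta$. Since $P_VG^\top u$ is known, (10) and (11) give (b).

Now project the answer onto $V^\perp$ and divide it by $\sqrt{\varsigma^2+\sigma^2}$. Its component along $e$ has length at most $\sqrt{q\beta}+o(1)$. Its component orthogonal to $e$ has length $1+o(1)$. Adding the answer to $V$ therefore replaces $\rho$ by a value $\rho^+$ with $\rho/\rho^+\le1+q\beta+o(1)$. By (11),
$$\frac1{\rho^+}+\frac1\delta\le\big(1+q\delta+o(1)\big)\Big(\frac1\rho+\frac1\delta\Big).$$

*Conclusion.* By spherical symmetry, adding to $V$ a vector chosen by the strategy changes $\rho$ only by a factor $1-o(1)$. This covers the free products. It also covers the output block $\hat a_i$, which we add to $V$ last.

Initially $\rho=1+o(1)$. If index $i$ receives total cost $Q_i$, then
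$$\|\hat a_i-v_i\|^2\ge\rho\ge(1-o(1))\,\frac\delta{1+\delta}\,e^{-\delta Q_i}.$$
This holds for all $i$ simultaneously, and some $i$ has $Q_i\le Q$. This proves (a).

#### Instance III

*Side information.* Let $V$ be the span of all probe vectors $u$ chosen so far, including the pending one. Whenever $V$ grows, reveal $\bar v=P_Vv$ and all the matrices $P_VZ_iP_V$. Since $\langle v,u\rangle$ is then known, every answer is a linear Gaussian observation of $(v,Z_1,\dots,Z_J)$. Exact probes with $\varsigma=0$ are redundant, and we discard them.

*The posterior.* Take an orthonormal basis $(e_j)$ of $V^\perp$. The $e_j$-components of $y$ and of the answers involve only $v_j=\langle v,e_j\rangle$ and the vectors
$$P_VM_ie_j=P_VZ_ie_j+v_j\bar v/\sqrt J,\qquad i\le J .$$
The variables $(v_j,P_VZ_1e_j,\dots,P_VZ_Je_j)$ are independent over $j$ under the prior, and they enter no other observation.

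Let $U_i$ have the past probe vectors of device $i$ as its columns, and let $\Sigma_i$ be the diagonal matrix of their values $\sigma^2$. Then
$$U_i(U_i^\top U_i+\Sigma_i)^{-1}U_i^\top=I-\Gamma_i .$$
So device $i$ adds $Nt_i/J$ to the precision of $v_j$, where $t_i=\bar v^\top(I-\Gamma_i)\bar v$. Enlarging $V$ does not change $t_i$. The observation $y$ adds $N\lambda$. Hence, under the posterior, the $v_j$ are independent Gaussians with variance $1/(N\pi)$, where
$$\pi=1+\lambda+\frac1J\sum_it_i .$$

Given $v_j$ as well, the vector $P_VM_ie_j$ has covariance $\Gamma_i/N$ on $V$. Its mean is $v_j\Gamma_i\bar v/\sqrt J$ plus a known vector. The coordinates $e_j^\top M_iu$ are therefore independent Gaussians with common variance
$$\frac1N\Big(\varsigma^2+\frac{(u^\top\Gamma_i\bar v)^2}{J\pi}\Big)\in\Big[\frac{\varsigma^2}N,\ \frac{(1+\|\bar v\|^2)\varsigma^2}N\Big].$$
As $P_VM_iu$ is known and $\|\bar v\|^2\le1+o(1)$, this proves (b).

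*A linear recursion.* Put $\eta_i=\frac\delta{1+\delta}-t_i$, let $\bar\eta$ be their mean, and let $\chi=(1+\delta)^{-2}$. Then $\pi=1+\delta-\bar\eta$. For any vector $a$ determined by the history, the posterior above and convexity of $1/\pi$ give
$$\|P_V^\perp(v-a)\|^2\ge\frac1\pi-o(1)\ge\frac1{1+\delta}+\chi\bar\eta-o(1).\tag{12}$$
Taking $a=0$ and using $\|v\|^2\to1$ yields $\|\bar v\|^2\le\frac\delta{1+\delta}-\chi\bar\eta+o(1)$.

By (5) and Cauchy–Schwarz, a probe of device $i$ increases $t_i$ by at most $q\,\bar v^\top\Gamma_i\bar v=q(\|\bar v\|^2-t_i)$. Therefore
$$\eta_i^+\ge(1-q)\eta_i+q\chi\bar\eta-o(1).$$
Let $\alpha_i$ solve the same recursion with equality and without the error term, using the same weights and starting from $\alpha_i=\delta/(1+\delta)$. The coefficients are nonnegative, their sum is at most one, and the number of probes is bounded. Hence $\eta_i\ge\alpha_i-o(1)$ throughout.

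*Solving the recursion.* By induction, the mean $\bar\alpha$ is nonincreasing and every $\alpha_i\ge\chi\bar\alpha$. In particular, a single probe multiplies $\bar\alpha$ by at least $\chi$.

Consider a stretch of consecutive probes with total weight at most $J/2$, during which $\bar\alpha$ falls from $A$ to $A'$. Each quantity $\alpha_i-\chi A'$ starts at no less than $\chi(A-A')$. A probe of device $i$ multiplies it by at least $1-q$. Using $\prod(1-q)\ge1-\sum q$ and averaging over $i$,
$$(1-\chi)A'\ge\frac\chi2(A-A'),\qquad\text{so}\qquad A'\ge\frac\chi{2-\chi}A\ge\chi^2A .$$

Split the probes greedily into stretches, each of weight at most $J/2$ or consisting of a single probe. Any two consecutive stretches have combined weight above $J/2$. The total weight is at most $JQ$, even with capped costs. So there are at most $4Q+1$ stretches, and at the end
$$\bar\alpha\ge\chi^{8Q+2}\frac\delta{1+\delta}.$$

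*Conclusion.* Apply (12) to the output $\hat a$ and compare with (9). Since $\frac1{1+\delta}+\chi\bar\alpha\le1$,
$$\|\hat a-a^*\|\ge\|\hat a-v\|-\|a^*-v\|\ge\frac{\chi\bar\alpha}2-o(1)\ge\frac\delta{256}e^{-16\delta Q}-o(1).$$
The last step uses $\chi\ge\max\{\frac14,e^{-2\delta}\}$. With capped costs, $Q$ is bounded independently of $N$, so the $o(1)$ term is negligible. This proves (a) for capped costs, and hence for uncapped ones. ∎

### A.6 Proof of Lemma 5

We simulate the method by a probing strategy, treating the devices of each round one after another. Messages from devices with disclosed functions need no probe. Neither do messages with $u=0$ in (★).

Consider any other message from a device $i$, and again write $\varsigma^2=u^\top\Gamma_iu$. By (★) and Lemma 4(b), the input to $\mathcal C_i$ is $\bar x+\tau X$, where $\bar x$ is known and $X$ lies in block $a_i$. Put
$$S^2=\|\bar x\|^2+\tau^2\varsigma^2 .$$
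Spherical symmetry gives $\langle\bar x,X\rangle=o(1)\|\bar x\|\|X\|$, so whp the input has norm in $[S/2,2S]$. Call the message *regular* in this case. The rounded norm of a regular input is one of the three powers of two in $(S/4,2S]$.

The strategy guesses one of these three values, $\hat S$, uniformly at random. It then makes the probe $(i,u,\sigma)$ with $\sigma=\sqrt\omega\,\hat S/\tau$. If the guess is right, $\tau$ times the answer, together with known vectors, reproduces (4) exactly. Whether the guess is right or not, the cost is
$$s=\frac{\varsigma^2}{\sigma^2}\le\frac{16\tau^2\varsigma^2}{\omega S^2}\le\frac{16}\omega.\tag{13}$$

*The cost of a round.* Let $H$ be the projection of the span of this round's shifts onto the blocks $b_1,\dots,b_J$. Then $\dim H\le m$. The nonzero probe vectors $u_i$ of the different devices, each viewed in its own block $b_i$, are orthogonal. Hence
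$$\sum_i\frac{\|P_Hu_i\|^2}{\|u_i\|^2}\le m .$$
All but at most $2m$ devices therefore satisfy
$$\|\bar x\|^2\ge\operatorname{dist}(u_i,H)^2\ge\|u_i\|^2/2\ge\varsigma^2/2,$$
and for them (13) gives $s\le32\tau^2/\omega$. A round thus costs at most
$$2m\cdot\frac{16}\omega+J\cdot\frac{32\tau^2}\omega\le\frac{64m}\omega .$$
By Lemma 4, whp all simulated messages are regular and the simulated output obeys the claimed bound.

*From the simulation to the method.* Couple the simulation with the real run by using the same instance, the same noise vectors and the same server randomness. Conditionally on these, with probability at least $3^{-JT}$, every guess is right up to the first irregular message, or to the end if there is none. Therefore
$$\Pr(\text{real output violates the bound})\le3^{JT}\,\Pr(\text{simulated output violates it, or a simulated message is irregular}).$$
The factor $3^{JT}$ does not depend on $N$, so the right-hand side tends to zero. ∎
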